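\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\numberwithin{equation}{section}
\def\al{\alpha}
\def\be{\beta}
\def\ga{\gamma}
\def\de{\delta}
\def\ep{\varepsilon}
\def\la{\lambda}
\def\La{\Lambda}
\def\om{\omega}
\def\si{\sigma}
\def\Mo{\overline M}
\def\qed{\hfill$\Box$}

\begin{document}

\title{Moments of Parameter Estimators in the Fay--Herriot Random
Dispersion Model: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Tamae and Kubokawa (2015), which
makes four assertions about the unconditional and conditional moments of
parameter estimators in an area-level model with random dispersions.
The theorem is false as printed. The formula for the conditional bias omits
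a term of order $m^{-1}$, two hypotheses are missing, and the estimators
need a convention when their equations have no solution.
The corrected theorem is proved by applying one contraction map at two
points, the true parameter and the estimator computed without one area.
Counterexamples show that the extra term and the two hypotheses cannot be
dropped.
\end{abstract}

\section{Introduction}

In small area estimation, the model of Fay and Herriot (1979) combines a
direct estimate $y_j$ for each of $m$ areas with a regression on covariates.
Maiti, Ren and Sinha (2014) studied a version in which the sampling
variances are random and are observed through statistics $V_j$.
For this version, Tamae and Kubokawa (2015), hereafter TK, proposed a
closed-form predictor and moment estimators $\hat\om$ of the parameter
$\om=(\be^T,\tau^2,\al,\ga)^T$.

\medskip
Their analysis of the prediction error rests on their Theorem 3.1.
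With $\Delta=\hat\om-\om$ and $X_i=(y_i,V_i)$, it asserts that
\begin{align}
E[\Delta]&=O(m^{-1}),\qquad E[\Delta\Delta^T]=O(m^{-1}),\label{eqn:uncond}\\
E[\Delta\Delta^T\mid X_i]&=E[\Delta\Delta^T]+o_p(m^{-1}),\label{eqn:cond2}\\
E[\Delta\mid X_i]&=E[\Delta]+o_p(m^{-1}).\label{eqn:false}
\end{align}
This statement cannot be proved as it stands. Area $i$ moves the estimator
by an amount of exact order $m^{-1}$, so (\ref{eqn:false}) is false.
Moreover, (\ref{eqn:uncond}) can fail when $\al\le2$, and when a certain
$2\times2$ Jacobian is singular.

\medskip
In this paper, we exclude these two cases and prove (\ref{eqn:uncond}),
(\ref{eqn:cond2}) and the correct form of (\ref{eqn:false}), for the
estimators of TK completed by a truncation rule. Their conditions on the
design and their condition $n_j+\al>4$ are kept; in particular, the
covariates need not be bounded. If one preliminary least squares step is
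weighted, the same proof also covers $\al\le2$.

\medskip
The only earlier argument for the theorem that we know of is that of TK.
It expands $\hat\be$ and the variance parameters separately, the latter to
second order, and evaluates conditional and unconditional moments equation
by equation. It does not bound the expectations of the remainders.
We instead write the whole estimator as the fixed point of one map $T$,
whose Lipschitz constant is of order $m^{-1/2}$. Applying $T$ to the true
value gives (\ref{eqn:uncond}). Applying $T$ to the estimator computed
without area $i$ gives both conditional statements, because that estimator
is independent of $X_i$. No second-order term has to be evaluated.

\medskip
The tools are known. For fixed point treatments of estimating equations,
see Yuan and Jennrich (1998) and Kuchibhotla (2018). The latter is closest
in method, and it also changes the starting point to handle deleted
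observations; see also Giordano et al.\ (2019). In small area estimation,
delete-one $M$-estimators were used by Jiang, Lahiri and Wan (2002), and
expansions on an event of high probability by Das, Jiang and Rao (2004).
A conditional bias formula of the correct form was given for a nested error
model by Sugasawa and Kubokawa (2015, Theorem 2). The missing term is in
fact visible in the calculation for generalized least squares in the
appendix of TK.

\medskip
Section \ref{sec:model} describes the model and the estimators.
The corrected theorem is stated in Section \ref{sec:moment}, and the
counterexamples in Section \ref{sec:ex}. Section \ref{sec:remark} contains
closing comments, and the Appendix contains the proofs.

\section{Area-level Model and Parameter Estimators}
\label{sec:model}

\subsection{The random dispersion model}

The areas $j=1,\ldots,m$ are independent, and
$$
y_j\mid\xi_j,\si_j^2\sim{\cal N}(\xi_j,\si_j^2),\quad
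\xi_j\sim{\cal N}(z_j^T\be,\tau^2),\quad
V_j/\si_j^2\mid\si_j^2\sim\chi^2_{n_j},\quad
\ga/\si_j^2\sim\chi^2_\al,
$$
where $(y_j-\xi_j)/\si_j$, $\xi_j$, $V_j/\si_j^2$ and $\si_j^2$ are
independent. Here $\tau^2,\al,\ga>0$, the $n_j$ are positive integers, and
$z_j\in\mathbb R^p$ has first coordinate $1$. Put
$$
e_j=y_j-z_j^T\be,\qquad N_j=n_j+\al,\qquad
U_j=\frac{V_j}{V_j+\ga},\qquad L_j=\log(V_j+\ga).
$$
By the usual relation between beta and gamma variables,
$U_j\sim{\rm Beta}(n_j/2,\al/2)$,
$Q_j=(V_j+\ga)/\si_j^2\sim\chi^2_{N_j}$ and
$\zeta_j=e_j/(\tau^2+\si_j^2)^{1/2}\sim{\cal N}(0,1)$ are independent. Thus
\begin{equation}
E[e_j\mid V_j]=0,\qquad
\frac{e_j^2}{V_j+\ga}
=\zeta_j^2\Big\{\frac{\tau^2(1-U_j)}{\ga}+\frac1{Q_j}\Big\},\qquad
L_j=\log\frac{\ga}{1-U_j}.
\label{eqn:rep}
\end{equation}
If $g(u)$ is a polynomial in $u$ and $\log(1-u)$, integration by parts gives
\begin{equation}
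E[(N_jU_j-n_j)g(U_j)]=2E[U_j(1-U_j)g'(U_j)].
\label{eqn:parts}
\end{equation}
In particular, $E[(N_jU_j-n_j)L_j]=2n_j/N_j$.

\subsection{Estimating equations}

The estimators solve $\sum_jf_{jk}=0$ successively for $k=1,2,3,4$, with
the following functions of the parameters.

\medskip
{\bf [1] Estimation of $\phi=(\al,\ga)^T$.}\ \
After collecting terms, the two equations of TK correspond to
$$
f_{j1}=\big(U_j-n_j/N_j,\ \ N_j(N_jU_j-n_j)L_j-2n_j\big)^T.
$$
They may have no solution. For example, if all $n_j=n$, they require the
empirical covariance of $U_j$ and $L_j$ to be $2\overline U^2/n$.
On the event $\max V_j\le(1+\ep)\min V_j$, both $U_j$ and $L_j$ have range
at most $\ep\overline U$, so there is no solution if $\ep^2<2/n$.

A convention is therefore needed before moments can be discussed.
Fix a compact rectangle $K\subset\{(a,g):a>0,\ g>0,\ a+\min_jn_j>2\}$ with
$\phi$ in its interior. TK study the consistent root in the sense of
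Cram\'er. Accordingly, let $\hat\phi$ be the root in $K$ nearest to $\phi$,
with ties broken lexicographically, and a fixed element of $K$ if $K$
contains no root. Section \ref{sec:moment} also gives a rule for choosing
the root from the data alone.

\medskip
{\bf [2] A pilot estimator of $\be$.}\ \
The pilot $\hat b$ corresponds to
$$
f_{j2}=v_jz_j(y_j-z_j^Tb).
$$
TK take $v_j=1$, which is ordinary least squares (OLS). We also allow
$v_j=1/(V_j+\ga)$, and call this the weighted pilot.

\medskip
{\bf [3] Estimation of $\tau^2$.}\ \
Take
$$
f_{j3}=\frac{(y_j-z_j^Tb)^2}{V_j+\ga}-\frac1{N_j-2}-\frac{\al\tau^2}{\ga N_j},
$$
and let $\hat\tau^2$ be the solution truncated to $[0,\bar\tau^2]$, where
$\bar\tau^2>\tau^2$ is a finite constant.

\medskip
{\bf [4] Estimation of $\be$.}\ \
The generalized least squares estimator $\hat\be$ corresponds to
$$
f_{j4}=w_jz_j(y_j-z_j^T\be),\qquad
w_j=\Big(\tau^2+\frac{V_j+\ga}{N_j+1}\Big)^{-1}.
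$$
The weights of TK are $\tau^2w_j$. Cancelling $\tau^2$ leaves the estimator
unchanged and defines it also when $\hat\tau^2=0$.

\section{Evaluation of the Moments}
\label{sec:moment}

Let $H=m^{-1}\sum_jE[\partial f_{j1}/\partial\phi^T]$, evaluated at the
true value. Of the following conditions, (A) is that of TK and (B) is added.

\medskip\noindent
{\bf Assumption (A)}

\smallskip
(A1) The sequence $n_j$ is bounded, and $p$ is fixed.

(A2) $m^{-1}\sum_{j=1}^mz_jz_j^T$ has a positive definite limit.

\medskip\noindent
{\bf Assumption (B)}

\smallskip
(B1) $\liminf_{m\to\infty}|\det H|>0$.

(B2) If the pilot is OLS, then $\al>2$.

\medskip
The argument of TK uses (B1) tacitly when it inverts the Jacobian.
By Proposition \ref{prp:jac} below, (B1) is automatic when the $n_j$ are
equal.

\begin{thm}
\label{thm:main}
Suppose that {\rm (A)} and {\rm (B)} hold and that $n_j+\al>4$ for all $j$.
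Fix an area $i$. Then $(\ref{eqn:uncond})$ and $(\ref{eqn:cond2})$ hold, and
\begin{equation}
E[\Delta\mid X_i]=E[\Delta]+m^{-1}u_i+o_p(m^{-1}),
\label{eqn:cond1}
\end{equation}
where $u_i$, given by $(\ref{eqn:u})$, is a function of $X_i$ with mean
zero and bounded second moment. Its $\be$-component is
$$
E[W^{-1}]z_iw_ie_i,\qquad W=m^{-1}\sum_{j\ne i}w_jz_jz_j^T.
$$
The remainders in $(\ref{eqn:cond2})$ and $(\ref{eqn:cond1})$ are
$o(m^{-1})$ in $L^1$ as well.
\end{thm}

Two of the conventions in Section \ref{sec:model} can be relaxed.

\begin{prp}
\label{prp:var}
Theorem $\ref{thm:main}$ remains true under either or both of the following
changes.

{\rm (a)} The upper truncation is removed $(\bar\tau^2=\infty)$, provided
that the pilot is OLS and $\al>4$.

{\rm (b)} The root nearest to $\phi$ is replaced by the root nearest to a
preliminary estimator $\check\phi$ with
$E|\check\phi-\phi|^q=O(m^{-q/2})$ for some $q>2$. Such an estimator exists.
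\end{prp}

\section{Counterexamples to the Printed Statement}
\label{sec:ex}

\subsection{The conditional bias}

The weights $w_j$ are bounded, so $W$ is bounded and the $\be$-component of
$u_i$ has length at least $c\,w_i|e_i|$ for a constant $c>0$.
Hence (\ref{eqn:false}) fails in every case covered by Theorem
\ref{thm:main}. The truncation is not the cause.

\begin{prp}
\label{prp:bias}
Let $z_j=1$, $n_j=n$ and $\al>4$. Let $\tilde\be$ be any estimator that is
symmetric in the areas and satisfies $P(\tilde\be=\hat\be)\to1$ and
$E(\tilde\be-\be)^2=O(m^{-1})$. Then $E[\tilde\be\mid X_1]-E[\tilde\be]$ is
not $o_p(m^{-1})$.
\end{prp}

\subsection{The added hypotheses}

The condition $n_j+\al>4$ controls $e_j^2/(V_j+\ga)$. The OLS pilot involves
$e_j$ itself, and $E|e_j|^q$ is infinite for $q\ge\al$. As a result, the
thresholds in (B2) and in Proposition \ref{prp:var}(a) are sharp.

\begin{prp}
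\label{prp:ols}
Let $z_j=1$, $n_j=n$ and $n+\al>4$, and use the OLS pilot.
If $\bar\tau^2<\infty$ and $\al\le2$, then $mE[\hat\tau^2-\tau^2]\to\infty$.
If $\bar\tau^2=\infty$ and $\al\le4$, then $E(\hat\tau^2-\tau^2)^2=\infty$
for all $m\ge2$.
\end{prp}

Condition (B1) fails only exceptionally, but then no root converges at the
rate $m^{-1/2}$.

\begin{prp}
\label{prp:jac}
Suppose that {\rm (A)} holds, that $n_j+\al>4$, and that the empirical
distribution of $n_1,\ldots,n_m$ converges. If the limit is a point mass,
then {\rm (B1)} holds. Otherwise, for each $\al$, {\rm (B1)} fails at
exactly one value of $\ga$. At that value, for every $\rho>0$, the
probability that $\sum_jf_{j1}$ has a zero within $\rho m^{-1/2}$ of $\phi$
tends to $0$.
\end{prp}

\section{Concluding Remarks}
\label{sec:remark}

Under (B), three of the four assertions of TK hold as printed for the
truncated estimators, and the fourth holds after adding $m^{-1}u_i$.
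In their study of the prediction error, TK use (\ref{eqn:false}) to conclude
that the conditional bias is of order $m^{-1}$. This conclusion follows
equally from (\ref{eqn:cond1}). Their further results on the bootstrap and
on benchmarking are not treated here.

\appendix
\section{Appendix}

We write $|\cdot|$ for the Euclidean or operator norm and $\|\cdot\|_q$ for
the $L^q$ norm. Positive constants $c,C$ do not depend on $m$ or $j$, and
$m$ is large. We use Banach's fixed point theorem and the inequality
\begin{equation}
\Big\|\sum_jS_j\Big\|_q^2\le C_q\sum_j\|S_j\|_q^2\qquad(q\ge2)
\label{eqn:MZ}
\end{equation}
for independent centered $S_j$. This is the inequality of Marcinkiewicz and
Zygmund (1937) followed by that of Minkowski.

\bigskip
{\bf [1] Proof of Theorem \ref{thm:main}.}\ \
Stack $f_{j1},\ldots,f_{j4}$ into one function $f_j(t)$ of
$t=(\phi,b,\tau^2,\be)$. Let $\la$ be the true value of $t$, with $b=\be$.
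By (\ref{eqn:rep}) and (\ref{eqn:parts}), $E[f_j(\la)]=0$. Put
$$
F=m^{-1}\sum_jf_j,\qquad F^-=F-m^{-1}f_i.
$$
Let $\hat\la$ and $\hat\la^-$ be the estimators computed with and without
area $i$, and put $\de=\hat\la-\la$ and $\de^-=\hat\la^--\la$.

Let $J$ be the matrix $E[\nabla F(\la)]$ with its diagonal blocks for $b$
and $\be$ replaced by $-W_0$ and $-W$, where
$W_0=m^{-1}\sum_{j\ne i}v_jz_jz_j^T\ge cW$.
Since $E[e_j\mid V_j]=0$, all other blocks in the rows and columns of $b$
and $\be$ vanish. The rest of $J$ is nonrandom, bounded and block lower
triangular, with diagonal blocks $H$ and $-m^{-1}\sum_j\al/(\ga N_j)$.
Therefore
\begin{equation}
\La:=1+|J^{-1}|\le C(1+|W^{-1}|),\qquad E[J^{-1}F(\la)]=0,
\label{eqn:J}
\end{equation}
by (B1) and, for the two random blocks, by conditioning on
$V_1,\ldots,V_m$. Both $J$ and $\de^-$ are independent of $X_i$.

\medskip
{\it Step 1: two moment bounds.}\ \
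Choose $q>2$ with $2q<\min_jN_j$, and with $q<\al$ if the pilot is OLS.
At the true value, put
$$
M_j=|z_j|\Big\{1+|L_j|+\frac{e_j^2}{V_j+\ga}+v_j|e_j|\Big\},\qquad
\Mo=m^{-1}\sum_jM_j.
$$
By (\ref{eqn:rep}), $\|M_j\|_q\le C|z_j|$.
As the parameters range over $K\times[0,\bar\tau^2]$, the functions
$1/(V_j+\ga)$ and $w_j$ stay between $c/(1+V_j)$ and $C/(1+V_j)$, and their
first two derivatives are bounded by $C/(1+V_j)$.
Fix $r>0$ so that the ball $|t-\la|\le r$ projects into
$K\times(0,\bar\tau^2)$. On this ball, the four formulas for $f_j$ give
\begin{equation}
|f_j(t)|+|\nabla f_j(t)|+|\nabla^2f_j(t)|\le C(M_j+|z_j|^2).
\label{eqn:env}
\end{equation}
For $f_j(\la)$ and $\nabla f_j(\la)$ the bound $CM_j$ suffices, except in
the two blocks that were replaced in $J$. Define
$$
Z=|\Mo-E\Mo|+\sum_{\Phi\in\{F,F^-\}}
\big\{|\Phi(\la)|+|\nabla\Phi(\la)-J|\big\}.
$$
Up to an error $CM_i/m$, each entry occurring here is an average of
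independent centered variables with $L^q$ norms at most $C|z_j|$.
Thus (\ref{eqn:MZ}) and (A2) give $\|Z\|_q=O(m^{-1/2})$.

All moments of $\La$ are $O(1)$, by the standard device of independent
blocks. Fix $k$, split $1,\ldots,m$ into $k$ consecutive blocks ${\cal I}$
of nearly equal length, and omit $i$. By (A2),
$m^{-1}\sum_{\cal I}z_jz_j^T\ge2c_kI$ for some $c_k>0$. For $\ep>0$ and
each block, it follows that
$$
W\ge\ep(2c_k-S_{\cal I})I,\qquad
S_{\cal I}=m^{-1}\sum_{j\in\cal I}|z_j|^2\,1\{w_j<\ep\}.
$$
Since $E[w_j^{-\al/4}]\le C$, we have $E[S_{\cal I}]\le C\ep^{\al/4}$.
The event $|W^{-1}|>1/(c_k\ep)$ forces $S_{\cal I}>c_k$ in all $k$ blocks,
so its probability is at most $C_k\ep^{k\al/4}$. As $k$ is arbitrary, the
claim follows from (\ref{eqn:J}). H\"older's inequality now gives
\begin{equation}
E[\La^\ell Z^s]=O(m^{-s/2})\qquad(\ell\ge0,\ 0<s<q).
\label{eqn:mom}
\end{equation}

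\medskip
{\it Step 2: the contraction.}\ \
If $Z\le1$, then $\Mo\le C$, and (\ref{eqn:env}) gives
\begin{equation}
|\nabla F(t)-J|\le Z+C_1|t-\la|\qquad(|t-\la|\le r),
\label{eqn:lip}
\end{equation}
and likewise for $F^-$. With $C_0=2+2C_1+1/r$, put
$$
T(t)=t-J^{-1}F(t),\qquad Y=C_0\La^2Z,\qquad G=\{Y\le1/2\}.
$$
On $G$, the closed ball about $\la$ of radius $2\La Z$ has radius at most
$\min(Y,r)$. On this ball $|\nabla T|\le Y\le1/2$ by (\ref{eqn:lip}), and
$|T(\la)-\la|\le\La Z$. So $T$ maps the ball into itself, and its fixed
point is a zero of $F$.

This zero is $\hat\la$. Indeed, the $\phi$-component of $T$ depends only on
$\phi$ and is itself a contraction, so $\sum_jf_{j1}$ has just one zero
within $2\La Z$ of the true value. The other three equations then have
unique solutions, and the truncation is inactive. The same argument shows
that, on $G$, $\hat\la^-$ lies in the same ball and $F^-(\hat\la^-)=0$.

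Off $G$, we use a crude bound. The estimators of $\phi$ and $\tau^2$ are
bounded, and the estimated weights are within constant factors of the true
ones. The least squares formulas therefore give
\begin{equation}
|\de|+|\de^-|\le C+C\La\Mo\le C\La(1+Z)\le C\La Y
\qquad\hbox{off }G.
\label{eqn:crude}
\end{equation}

\medskip
{\it Step 3: start from $\la$.}\ \
On $G$ we have $|\de|\le Y$ and
$|\de+J^{-1}F(\la)|=|T(\hat\la)-T(\la)|\le Y^2$.
Off $G$ we use (\ref{eqn:crude}) and $1<2Y$. Thus, everywhere,
\begin{equation}
|\de|\le C\La Y,\qquad|\de+J^{-1}F(\la)|\le C\La Y^2.
\label{eqn:lin}
\end{equation}
By (\ref{eqn:J}) and (\ref{eqn:mom}), this proves (\ref{eqn:uncond}).

\medskip
{\it Step 4: start from $\hat\la^-$.}\ \
Put $D=\de-\de^-$. On $G$ we have $F(\hat\la^-)=m^{-1}f_i(\hat\la^-)$, so
$$
|D+m^{-1}J^{-1}f_i(\hat\la^-)|=|T(\hat\la)-T(\hat\la^-)|\le Y|D|\le|D|/2.
$$
As $i$ is fixed, (\ref{eqn:env}) then gives $|D|\le C\La M_i/m$ and
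$|f_i(\hat\la^-)-f_i(\la)|\le CM_iY$. Also,
$|\de\de^T-\de^-(\de^-)^T|\le(|\de|+|\de^-|)|D|\le2Y|D|$.
Fix $s\in(2,q)$. We have shown that on $G$
\begin{equation}
|D+m^{-1}J^{-1}f_i(\la)|+|\de\de^T-\de^-(\de^-)^T|
\le C\big(m^{-1}\La YM_i+\La^2Y^s\big).
\label{eqn:loo}
\end{equation}
The same bound holds off $G$, by (\ref{eqn:crude}) and $1<2Y$.
By (\ref{eqn:mom}) and the Cauchy--Schwarz inequality, the right side has
expectation $O(m^{-3/2}+m^{-s/2})=o(m^{-1})$.

Apply the operator $E[\,\cdot\mid X_i]-E[\,\cdot\,]$ to the two expressions
inside the norms in (\ref{eqn:loo}). It at most doubles $L^1$ norms, it
annihilates $\de^-$ and $\de^-(\de^-)^T$, and it sends $J^{-1}f_i(\la)$ to
$E[J^{-1}]f_i(\la)$. This proves (\ref{eqn:cond2}) and (\ref{eqn:cond1}) in
$L^1$, with
\begin{equation}
u_i=\hbox{the $(\be,\tau^2,\al,\ga)$-coordinates of }-E[J^{-1}]f_i(\la).
\label{eqn:u}
\end{equation}
The stated properties of $u_i$ follow from Step 1 and the block form of $J$.
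\qed

\bigskip
{\bf [2] Proof of Proposition \ref{prp:var}.}\ \
(a) Take $2q<\al$ and add $|\hat b-\be|^2+|\hat b^--\be|^2$ to $Z$.
By (\ref{eqn:MZ}) with exponent $2q$, the bound on $\|Z\|_q$ persists.
Only the bound $C\La(1+Z)$ in (\ref{eqn:crude}) needs checking. We have
$\hat\tau^2\le C(\Mo+|\hat b-\be|^2)\le C(1+Z)$. The estimated weights,
multiplied by $1+\hat\tau^2$, lie between $cw_j$ and $C$. Since $v_j=1$,
this gives $|\hat\be-\be|\le C\La\Mo$. The same holds without area $i$.

(b) Decrease $q$ if necessary and add $|\check\phi-\phi|$ to $Z$.
On $G$, the fixed point of $T$ is within $2\La|F(\la)|$ of $\la$.
The root nearest to $\check\phi$ is therefore within
$2|\check\phi-\phi|+2\La|F(\la)|\le2\La Z$ of $\phi$, and it is the root
found in Step 2. The auxiliary estimator $\hat\la^-$ keeps its old
definition, and the rest of the proof is unchanged.

To construct $\check\phi$, let $\psi$ be the digamma function. The variable
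$\log V_j-\psi(n_j/2)$ has mean $\log\ga-\psi(\al/2)$, variance
$\psi'(n_j/2)+\psi'(\al/2)$, and moments of all orders. Match the first two
sample moments, and use a fixed element of $K$ if there is no solution in
$K$. Since $\psi''<0$ and $K$ is bounded, $|\check\phi-\phi|$ is at most a
constant times the error in these sample moments. Now apply (\ref{eqn:MZ}).
\qed

\bigskip
{\bf [3] Proof of Proposition \ref{prp:bias}.}\ \
Put $P_j=m(E[\tilde\be\mid X_j]-E[\tilde\be])$. As in H\'ajek's projection
method, the $P_j/m$ are projections of $\tilde\be-E[\tilde\be]$ on mutually
orthogonal subspaces. Symmetry and Bessel's inequality give
$E[P_1^2]\le m\,{\rm Var}(\tilde\be)=O(1)$. If $P_1\to0$ in probability, it
follows that $E[P_1w_1e_1]\to0$.

On the other hand, $S=m^{-1/2}\sum_jw_je_j$ is bounded in $L^4$.
By (\ref{eqn:lin}) and the law of large numbers,
$\sqrt m(\tilde\be-\be)-S/E[w_1]$ tends to $0$ in probability, and it is
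bounded in $L^2$. Symmetry and uniform integrability give
$$
E[P_1w_1e_1]=E[\sqrt m(\tilde\be-\be)S]\to E[w_1^2e_1^2]/E[w_1]>0,
$$
a contradiction.
\qed

\bigskip
{\bf [4] Proof of Proposition \ref{prp:ols}.}\ \
Let $\bar\tau^2<\infty$ and $\al\le2$. Write $\hat b_*$ and $\hat\tau_*^2$
for the estimators based on the weighted pilot. By Proposition
\ref{prp:jac}, Theorem \ref{thm:main} and (\ref{eqn:lin}) apply to them.
Since $\hat b_*$ minimizes $\sum_j(y_j-b)^2/(V_j+\hat\ga)$, the two
estimators of $\tau^2$ differ before truncation by
$$
(\bar y-\hat b_*)^2\,
\frac{\sum_j1/(V_j+\hat\ga)}{m\hat\al/\{\hat\ga(n+\hat\al)\}}\ \ge0.
$$
The fraction equals $1$ whenever $\hat\phi$ is a root.
Hence $\hat\tau^2\ge\hat\tau_*^2$ always, and with probability tending to one
$$
\hat\tau^2-\hat\tau_*^2\ge
\min\{(\bar y-\hat b_*)^2,\ (\bar\tau^2-\tau^2)/2\}.
$$
Given the $\si_j^2$, the variable $\sqrt m(\bar y-\be)$ is centered normal
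with variance $\tau^2+m^{-1}\sum_j\si_j^2$. This variance tends to infinity
almost surely, because $E[\si_j^2]=\infty$. Since
$\sqrt m(\hat b_*-\be)=O_p(1)$, the nonnegative variable
$m(\hat\tau^2-\hat\tau_*^2)$ tends to infinity in probability, and so does
its mean. The first claim follows from $mE[\hat\tau_*^2-\tau^2]=O(1)$.

If $\bar\tau^2=\infty$, then
$\hat\tau^2\ge c(y_1-\bar y)^2/\{m(1+V_1)\}-C$. For $\al\le4$ we have
$E[y_2^4]=\infty$. Conditioning on all areas except the second proves the
second claim.
\qed

\bigskip
{\bf [5] Proof of Proposition \ref{prp:jac}.}\ \
Drop the index $j$ and put
$$
\kappa=E[U(1-U)]=\frac{n\al}{N(N+2)},\qquad
h=E[L]+\frac4N,\qquad d=\frac{2(n+2)}{\al(N+2)}.
$$
Taking $g(U)=L$, $1-U$ and $UL$ in (\ref{eqn:parts}) gives, in turn,
\begin{gather*}
E[(NU-n)L]=2n/N,\qquad E[(NU-n)(1-U)]=-2\kappa,\\
E[U(1-U)L]=\frac{\al E[UL]-2E[U^2]}{N+2}=\kappa(h-2/N-d).
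\end{gather*}
Since $\ga\,\partial U/\partial\ga=-U(1-U)$ and
$\ga\,\partial L/\partial\ga=1-U$, we obtain
$$
E\Big[\frac{\partial f_{j1}}{\partial(\al,\log\ga)}\Big]
=\begin{pmatrix}n/N^2&-\kappa\\ nh&-N^2\kappa(h-d)\end{pmatrix}.
$$
Let $\langle\cdot\rangle$ denote the average under the limiting distribution
of $n$. Then $H$ converges to a matrix $H_\infty$ with
$$
\ga\det H_\infty=\langle\kappa\rangle\langle nh\rangle
-\langle n/N^2\rangle\langle N^2\kappa(h-d)\rangle.
$$
For a point mass, this equals $n\kappa d>0$. In general $h-\log\ga$ is free
of $\ga$, so the right side is affine in $\log\ga$. Its slope is
$\al\langle n\rangle^2$ times the covariance of $N^{-2}$ and $N/(N+2)$ under
the limiting distribution weighted by $n$. The first function is strictly
decreasing and the second strictly increasing. Unless the limit is a point
mass, the slope is therefore negative, and $\det H_\infty$ vanishes at
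exactly one $\ga$.

At this $\ga$, choose a unit vector $a$ with $a^TH_\infty=0$, and put
$F_1=m^{-1}\sum_jf_{j1}$. The bound on $\|Z\|_q$ and (\ref{eqn:lip}), taken
with the weighted pilot, do not use (B1). Together with $a^TH\to0$, they give
$$
\sup_{|\phi'-\phi|\le\rho m^{-1/2}}
\sqrt m\,\big|a^T\{F_1(\phi')-F_1(\phi)\}\big|=o_p(1).
$$
The first component of $f_{j1}$ is bounded and nonconstant, and the second
is unbounded, so $a^Tf_{j1}$ has positive variance. Hence
$\sqrt m\,a^TF_1(\phi)$ has a nondegenerate normal limit, and the
probability that $F_1$ vanishes in this disc tends to $0$.
\qed

\end{document}
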